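# Global Error Functions for Observer Design With and Without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer design on a manifold requires an error that compares the observer state with the system state. A transitive Lie group action supplies one, but the definition of a consistent global error function given by Mahony, Hamel and Trumpf involves no group. This paper asks whether the existence of such an error forces the state space to be homogeneous. We consider closed state manifolds and complete errors, those for which the state estimate map is a fibre bundle. A simply connected manifold with a complete error is shown to be rationally elliptic, and its homotopy groups bound the dimension of the observer from below. If its dimension is at most five then it is a homogeneous space, up to homeomorphism in dimension four. This threshold is sharp. In every dimension from six onwards, infinitely many simply connected manifolds that are not homotopy equivalent to a closed homogeneous space carry an error with compact observer state space. An exotic seven-sphere also carries one.

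## 1 Introduction

The choice of error determines much of the analysis of a nonlinear observer. Bonnabel *et al.* [2] built symmetry-preserving observers around invariant errors, and Mahony *et al.* [3] used the group error on $\mathbf{SO}(3)$ to obtain almost global attitude estimation. Errors derived from a group action also underlie the invariant extended Kalman filter [4] and the equivariant filter [5].

Mahony, Hamel and Trumpf [1, Def. 5.3] isolated the properties that make an error useful globally, allowing the observer to evolve on an arbitrary manifold $\mathcal G$ over the state space $\mathcal M$. They proved that if such an error is invariant under a group acting transitively on both spaces, and effectively on $\mathcal M$, then $\mathcal G$ is diffeomorphic to the group [1, Th. 5.7]. Recently, Zhao *et al.* [6] developed a more general theory of relative state maps and characterised the canonical ones on homogeneous spaces. Both results start from a given symmetry. To our knowledge, it has not been asked whether a state space must have a transitive symmetry in order to carry a global error at all.

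The closest earlier results are in topology. When the observer state is the estimate itself, a global error makes $\mathcal M$ an H-space, and Hopf's theorem severely restricts its cohomology. This special case excludes even $\mathrm S^2$, and does not address observers with additional states. To treat those we use the theory of evaluation maps due to Gottlieb [7], Félix and Halperin (see [8]) and Félix and Lupton [9], together with a theorem that Weingram [10] proved in his work on H-spaces. Our examples borrow an idea from the H-spaces of Hilton and Roitberg [11] and from Sullivan [12]: a principal bundle is altered by a map of classifying spaces that is not induced by a homomorphism.

All state spaces in this paper are closed and connected. An error is termed *complete* if the state estimate map $\mathcal G\to\mathcal M$ is a fibre bundle, and *compact* if $\mathcal G$ is compact. Compact errors and errors derived from transitive actions are complete. The contributions are:

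- A simply connected state space with a complete error has finite-dimensional rational homotopy, and $\dim\mathcal G\ge\sum_{k\text{ odd}}k\operatorname{rank}\pi_k(\mathcal M)$. The bound is attained on all full flag manifolds of compact groups (Theorem 4.2).
- A simply connected state space of dimension at most five with a complete error is homogeneous, up to homeomorphism in dimension four (Theorem 4.5). For compact errors in dimension at most three, simple connectivity is not needed (Proposition 4.6).
- In every dimension $n\ge6$ there are infinitely many simply connected, non-homogeneous state spaces with compact errors. An exotic seven-sphere is a further example (Theorem 5.4).

### 1.1 Outline of the argument

Section 2 collects the results that we cite. The argument then has three steps.

1. An error is rewritten as a family of diffeomorphisms of $\mathcal M$ (§3). The fibre of the state estimate map takes the place of the stabilizer of a group action.
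2. The fact that this fibre is finite-dimensional is used to recover two properties of orbit maps: surjectivity on odd rational homotopy, and the realisation of $\pi_3(\mathcal M)$ by families of self-maps. In low dimensions the second property determines $\mathcal M$ (§4).
3. In the opposite direction, a compact family only detects a finite skeleton of a classifying space. Maps defined on that skeleton produce errors that come from no group action (§5).

## 2 Notation and Preliminaries

Manifolds are smooth, finite-dimensional, second countable and without boundary. The state space $\mathcal M$ is compact, connected and of positive dimension. It is *homogeneous* if some Lie group acts on it smoothly and transitively. Partial differentials are written $\mathrm D_1$ and $\mathrm D_2$.

Fix $\xi^\circ\in\mathcal M$. Let $\mathcal A$ be the space of continuous self-maps of $\mathcal M$ homotopic to the identity. Evaluation at $\xi^\circ$ is a fibration $\omega:\mathcal A\to\mathcal M$, with fibre denoted $\mathcal A_*$. The *Gottlieb groups* are $G_k(\mathcal M):=\omega_*\pi_k(\mathcal A)$. If $\alpha\in G_k(\mathcal M)$ then $\alpha\vee\mathrm{id}$ extends to $\mathrm S^k\times\mathcal M$. Hence all Whitehead products $[\alpha,\beta]$ vanish, and $G_1(\mathcal M)$ is central in $\pi_1(\mathcal M)$ [7].

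We write $\Omega Y$ for the Moore loop space of $Y$, and $r_k:=\dim\pi_k(\mathcal M)\otimes\mathbb Q$ for $k\geq 2$. A simply connected $\mathcal M$ is *rationally elliptic* if $\sum r_k<\infty$. The following published results are used.

**(P1)** [8, Th. 28.6]. If a map $Y\to Z$ of simply connected spaces is injective on $\pi_*\otimes\mathbb Q$, then $\operatorname{cat}_0Y\le\operatorname{cat}_0Z$. The rational category $\operatorname{cat}_0$ of a CW complex is at least its rational cup length and at most its dimension.

**(P2)** [9, Th. 1.3]. Let $\mathcal M$ be simply connected, with rationalisation $\ell:\mathcal M\to\mathcal M_{\mathbb Q}$. There are a finite product $S$ of odd-dimensional rational spheres and a map $\Gamma:S\to\mathcal M_{\mathbb Q}$ through which $\ell\circ\omega$ factors up to homotopy. On homotopy groups $\Gamma$ is injective, with image $G_*(\mathcal M)\otimes\mathbb Q$.

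**(P3)** [8, §32]. If $\mathcal M$ is rationally elliptic then
$$\dim\mathcal M=\sum_{k\text{ odd}}k\,r_k-\sum_{k\text{ even}}(k-1)\,r_k .$$

**(P4)** [10]. Let $A$ be a finitely generated abelian group. A map $\Omega\mathrm S^3\to K(A,2)$ that factors up to homotopy through a finite-dimensional CW complex is null-homotopic.

**(P5)** [13]. Up to diffeomorphism, the closed simply connected five-manifolds with cyclic $H_2$ are $\mathrm S^5$, $\mathbf{SU}(3)/\mathbf{SO}(3)$, $\mathrm S^2\times\mathrm S^3$ and the non-trivial $\mathrm S^3$-bundle over $\mathrm S^2$. Their groups $H_2$ are $0$, $\mathbb Z/2$, $\mathbb Z$ and $\mathbb Z$, and the last manifold has $w_2\ne0$.

**(P6)** [14, 15]; see also [16, §3]. There is a map $\mathbb{HP}^3\to\mathbb{HP}^\infty$ that induces multiplication by $k$ on $\pi_4$ if and only if
$$k\equiv0,1\pmod 8,\qquad k\equiv0,1,4,7\pmod 9,\qquad k\equiv0,1,4\pmod 5 .$$
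In particular, there is one when $k\equiv0$ or $1\pmod{360}$.

## 3 Global Error Functions

In this section we recall the definition of a global error and express it in the form used in the remainder of the paper.

### 3.1 Complete errors

**Definition 3.1.** Let $\mathcal G$ be a connected manifold, the observer state space, and let $\Phi_0:\mathcal G\to\mathcal M$ be a submersion, the state estimate map. Following [1], a *consistent global error function*, or briefly an *error*, is a smooth map $e:\mathcal G\times\mathcal M\to\mathcal M$ such that

1. each map $\xi\mapsto e(\hat X,\xi)$ is a diffeomorphism;
2. each map $\hat X\mapsto e(\hat X,\xi)$ is a submersion;
3. $e(\hat X,\Phi_0(\hat X))=e^\circ$ for a constant $e^\circ\in\mathcal M$.

The error is *complete* if $\Phi_0$ is a locally trivial fibre bundle, and *compact* if $\mathcal G$ is compact.

Completeness is the geometric form of a basic requirement on an observer. An internal model, linear in the velocity, lifts velocities of $\mathcal M$ through $\Phi_0$. If it follows every smooth trajectory from every correct initial state without finite escape, then it is a complete Ehresmann connection and $\Phi_0$ is a fibre bundle. In particular, compact errors are complete. The state error of a transitive action of a connected Lie group [1, Def. 5.5] is complete because $\Phi_0$ is an orbit map.

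**Remark 3.2.** An error can be used for design without any invariance. Consider $\dot\xi=f(\xi,v)$ with the full configuration output $y=\xi$. Let $R$ be a smooth right inverse of $\mathrm D_1e$ and let $Z$ be a vector field on $\mathcal M$. The observer
$$\dot{\hat X}=R(\hat X,y)\big(Z(e(\hat X,y))-\mathrm D_2e(\hat X,y)f(y,v)\big)$$
has the autonomous error dynamics $\dot e=Z(e)$ for every continuous input. If the error is compact, its solutions exist for all time.

### 3.2 Submersive families

**Definition 3.3.** A *submersive family* is a smooth map $\phi:\mathcal G\times\mathcal M\to\mathcal M$ such that every $\phi_X:=\phi(X,\cdot)$ is a diffeomorphism and every $X\mapsto\phi_X(\eta)$ is a submersion.

The following correspondence also appears in [6, Th. III.12].

**Lemma 3.4.** *The relations $e(X,\xi)=\phi_X^{-1}(\xi)$ and $\Phi_0(X)=\phi_X(e^\circ)$ give a bijection between errors and pairs consisting of a submersive family $\phi$ and a point $e^\circ$.*

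*Proof.* The inverses of a smooth family of diffeomorphisms form a smooth family. Differentiating $e(X,\phi(X,\eta))=\eta$ in $X$ gives $\mathrm D_1e=-\mathrm D_2e\,\mathrm D_1\phi$. Since $\mathrm D_2e$ is invertible, $\mathrm D_1e$ is everywhere surjective if and only if $\mathrm D_1\phi$ is. Condition 3 is the stated formula for $\Phi_0$. ∎

Some condition such as completeness is necessary for the existence question to have content. Let $f_1,\dots,f_p$ be vector fields spanning every tangent space, and let $\psi_s$ be the time-one flow of $\sum s_if_i$. For $s$ in a small open ball $B\subset\mathbb R^p$ about zero, this is a submersive family on any $\mathcal M$. Its state estimate is confined to a small neighbourhood of $e^\circ$.

## 4 Constraints on the State Space

Throughout this section the error is complete. Fix $X_0\in\mathcal G$ and put $\xi^\circ=\Phi_0(X_0)$. Replacing $\phi_X$ by $\phi_X\circ\phi_{X_0}^{-1}$ and $e^\circ$ by $\xi^\circ$ leaves $\Phi_0$ unchanged, so we assume $\phi_{X_0}=\mathrm{id}$. Then $X\mapsto\phi_X$ is a based map $\varphi:\mathcal G\to\mathcal A$, and
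$$\Phi_0=\omega\circ\varphi. \tag{1}$$

Let $\mathcal F=\Phi_0^{-1}(\xi^\circ)$, and let $\tilde{\mathcal F}$ be the universal cover of its component through $X_0$. The bundle $\Phi_0$ has a connecting map $\delta:\Omega\mathcal M\to\mathcal F$, which induces the boundary map $\partial:\pi_k(\mathcal M)\to\pi_{k-1}(\mathcal F)$. For $\alpha\in\pi_k(\mathcal M)$ with $k\ge3$, the space $\Omega\mathrm S^k$ is simply connected. Thus $\delta\circ\Omega\alpha$ lifts to a map
$$\delta_\alpha:\Omega\mathrm S^k\to\tilde{\mathcal F} \tag{2}$$
that sends a generator of $\pi_{k-1}(\Omega\mathrm S^k)$ to $\partial\alpha$.

### 4.1 Rational homotopy and observer dimension

**Lemma 4.1.** *For a complete error and odd $k\ge3$, the map $\Phi_0$ is surjective on $\pi_k\otimes\mathbb Q$.*

*Proof.* By exactness it suffices to show that $\partial\alpha$ has finite order for every $\alpha\in\pi_k(\mathcal M)$. The rational homotopy of $\Omega\mathrm S^k$ is one-dimensional and lies in degree $k-1$. If $\partial\alpha$ had infinite order, then (2) would be injective on rational homotopy, and (P1) would give $\operatorname{cat}_0\Omega\mathrm S^k\le\dim\mathcal F$. This is impossible, since $H^*(\Omega\mathrm S^k;\mathbb Q)$ is a polynomial algebra. ∎

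**Theorem 4.2.** *Let $\mathcal M$ be a closed simply connected manifold with a complete error. Then $\mathcal M$ is rationally elliptic and*
$$\dim\mathcal G\ \ge\ \sum_{k\text{ odd}}k\,r_k. \tag{3}$$

*Proof.* Take $\Gamma:S\to\mathcal M_{\mathbb Q}$ as in (P2). By (1) and Lemma 4.1, the image of $\Gamma_*$ is exactly $\pi_{\rm odd}(\mathcal M)\otimes\mathbb Q$. This space is therefore finite-dimensional.

Let $W$ be the homotopy fibre of $\Gamma$. It is connected and nilpotent, being the fibre of a map of simply connected spaces [17, Ch. II]. Since $\Gamma_*$ is injective, $\pi_j(W)=0$ for even $j$, and the boundary map
$$\pi_{j+1}(\mathcal M)\otimes\mathbb Q\to\pi_j(W) \tag{4}$$
is an isomorphism for odd $j$. By (1) and (P2), $\ell\circ\Phi_0$ factors through $\Gamma$ up to homotopy. The homotopy can be taken to be based because $\mathcal M_{\mathbb Q}$ is simply connected. This gives a map of homotopy fibres $\rho:\mathcal F\to W$ such that $\rho_*\circ\partial$ induces (4).

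Choose classes $\alpha_i\in\pi_{k_i}(\mathcal M)$, $i=1,2,\dots$, that form a basis of $\pi_{\rm even}(\mathcal M)\otimes\mathbb Q$. The list is finite or countable. Put
$$T_m=\mathrm S^{k_1-1}\times\dots\times\mathrm S^{k_m-1},\qquad T=\bigcup_mT_m ,$$
where the inclusions use base points. Multiplying the adjoints $\mathrm S^{k_i-1}\to\Omega\mathcal M$ of the $\alpha_i$, in order, defines a map $\tau:T\to\Omega\mathcal M$. All the spheres are odd-dimensional, so by (4) the composite
$$T\xrightarrow{\ \tau\ }\Omega\mathcal M\xrightarrow{\ \delta\ }\mathcal F\xrightarrow{\ \rho\ }W$$
is an isomorphism on rational homotopy groups. Both $T$ and $W$ are nilpotent, so it is also an isomorphism on rational homology [17, Ch. II].

Each $T_m$ is a retract of $T$. Its fundamental class therefore has non-zero image in $H_*(W;\mathbb Q)$, and hence in $H_*(\mathcal F;\mathbb Q)$. It follows that $\sum_{i\le m}(k_i-1)\le\dim\mathcal F$ for every $m$. Thus the list is finite, $\mathcal M$ is rationally elliptic, and
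$$\dim\mathcal G=\dim\mathcal M+\dim\mathcal F\ \ge\ \dim\mathcal M+\sum_{k\text{ even}}(k-1)\,r_k .$$
By (P3) this is (3). ∎

Let $\mathbf K$ be a compact connected semisimple group with maximal torus $\mathbf T$, and let $\mathcal M=\mathbf K/\mathbf T$. Then $\pi_k(\mathcal M)\cong\pi_k(\mathbf K)$ for $k\ge3$, and the right side of (3) equals $\dim\mathbf K$. The observer posed on the symmetry group therefore has the least dimension among all observers with a complete error, invariant or not. For example, $m$ bearings have state space $(\mathrm S^2)^m$, and the least such dimension is $3m$.

### 4.2 The third homotopy group

Rational homotopy does not distinguish the two $\mathrm S^3$-bundles over $\mathrm S^2$, so an integral constraint is required. For a transitive action, the orbit map is surjective on $\pi_3$ because the stabilizer is a Lie group and has $\pi_2=0$. The fibre $\mathcal F$ need not have this property, but the relevant consequence survives.

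**Theorem 4.3.** *Let $\mathcal M$ be a closed simply connected manifold with a complete error. Then $G_3(\mathcal M)=\pi_3(\mathcal M)$. In particular,*
$$[\pi_3(\mathcal M),\pi_2(\mathcal M)]=0. \tag{5}$$

*Proof.* First, the group $A:=\pi_2(\mathcal A_*)$ is finitely generated. To see this, give $\mathcal M$ a finite cell structure with one vertex. Restriction of based maps from the $j$-skeleton to the $(j-1)$-skeleton is a fibration whose fibre is homotopy equivalent to a finite product of copies of $\Omega^j\mathcal M$. The homotopy groups of $\mathcal M$ are finitely generated by Serre's theorem, and the claim follows by induction on $j$.

By (1), $\varphi$ is a map of fibrations over $\mathcal M$. It restricts to $\mathcal F\to\mathcal A_*$, and the boundary map of $\omega$ is $\varphi_*\circ\partial$. Let $\tilde{\mathcal A}_*$ be the universal cover of the identity component of $\mathcal A_*$, and let $\tilde{\mathcal A}_*\to K(A,2)$ induce the identity on $\pi_2$. For $\alpha\in\pi_3(\mathcal M)$ consider
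$$\Omega\mathrm S^3\xrightarrow{\ \delta_\alpha\ }\tilde{\mathcal F}\longrightarrow\tilde{\mathcal A}_*\longrightarrow K(A,2).$$
This composite sends a generator of $\pi_2$ to $\varphi_*\partial\alpha$. It factors through the manifold $\tilde{\mathcal F}$, so it is null-homotopic by (P4). Hence $\varphi_*\partial\alpha=0$, and exactness gives $\alpha\in\omega_*\pi_3(\mathcal A)$. ∎

### 4.3 State spaces of low dimension

**Lemma 4.4.** *A closed simply connected five-manifold $\mathcal M$ that satisfies (5) is diffeomorphic to $\mathrm S^5$, $\mathrm S^2\times\mathrm S^3$ or $\mathbf{SU}(3)/\mathbf{SO}(3)$.*

*Proof.* We first show that $H_2(\mathcal M)$ is cyclic. By duality, $H_3(\mathcal M)$ is free and $H_4(\mathcal M)=0$. A minimal cell structure gives $\mathcal M\simeq M_0\cup e^5$, where $M_0$ is a wedge of two-spheres with three-cells attached. Their attaching maps are suspensions up to homotopy, so $M_0\simeq\Sigma Y$ for a connected complex $Y$. The kernel $C$ of $\pi_4(M_0)\to\pi_4(\mathcal M)$ is cyclic, being the image of $\pi_5(\mathcal M,M_0)\cong\mathbb Z$.

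Fix a prime $p$, and let
$$h:\pi_{j+1}(M_0)=\pi_j(\Omega M_0)\to H_j(\Omega M_0;\mathbb F_p)$$
be the Hurewicz homomorphism. By the Bott–Samelson theorem, $H_*(\Omega M_0;\mathbb F_p)$ is the tensor algebra on $\tilde H_*(Y;\mathbb F_p)$. Its part of degree one is $\pi_2(\mathcal M)\otimes\mathbb F_p$. By Samelson's formula, $h$ takes Whitehead products to graded commutators, up to sign (see [18] for both results).

Let $\eta:\mathrm S^3\to\mathrm S^2$ be the Hopf map and $\iota$ the identity of $\mathrm S^2$. Since $[\iota,\iota]=\pm2\eta$, the adjoint of $\eta$ has Hurewicz image $\pm u^2$ in $H_*(\Omega\mathrm S^2;\mathbb Z)=\mathbb Z[u]$. By naturality, $h(a\circ\eta)=\pm h(a)^2$ for $a\in\pi_2(M_0)$.

Suppose that $a,b\in\pi_2(M_0)$ have linearly independent images $x=h(a)$ and $y=h(b)$. Then
$$h[a\circ\eta,b]=\pm(x^2y-yx^2),\qquad h[b\circ\eta,a]=\pm(y^2x-xy^2)$$
are linearly independent in the tensor algebra. By (5), both Whitehead products lie in $C$. This is a contradiction, since $h(C)$ has dimension at most one. Thus $\dim H_2(\mathcal M)\otimes\mathbb F_p\le1$ for every $p$, and $H_2(\mathcal M)$ is cyclic.

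By (P5), it remains to show that $w_2=0$ when $H_2(\mathcal M)=\mathbb Z$. Let $a$ generate $\pi_2(\mathcal M)$. The Hurewicz map is onto in degree three, so some $b\in\pi_3(\mathcal M)$ maps to a generator of $H_3(\mathcal M)$. By (5), $a\vee b$ extends to a map $\mathrm S^2\times\mathrm S^3\to\mathcal M$. This is an isomorphism on $H^2$ and $H^3$, and hence on $H^5$ by Poincaré duality. It is therefore a homotopy equivalence, and $w_2=0$ by Wu's formula. ∎

**Theorem 4.5.** *Let $\mathcal M$ be a closed simply connected manifold of dimension at most five with a complete error. Then $\mathcal M$ is diffeomorphic to one of*
$$\mathrm S^2,\quad\mathrm S^3,\quad\mathrm S^5,\quad\mathrm S^2\times\mathrm S^3,\quad\mathbf{SU}(3)/\mathbf{SO}(3),$$
*or homeomorphic to one of $\mathrm S^4$, $\mathbb{CP}^2$, $\mathrm S^2\times\mathrm S^2$. With their standard smooth structures, all eight manifolds are homogeneous and have compact errors.*

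*Proof.* Each listed manifold has a transitive action of a compact connected group, and such an action is a submersive family. Dimensions at most three follow from the classification of curves and surfaces and the Poincaré conjecture. Dimension five follows from Theorem 4.3 and Lemma 4.4.

Let $\dim\mathcal M=4$. If $b_2(\mathcal M)\le1$, then $\mathcal M$ is homeomorphic to $\mathrm S^4$ or $\mathbb{CP}^2$ by Freedman's classification [19]. Suppose that $b_2\ge2$. Let $c$ belong to a basis of $H^2(\mathcal M;\mathbb Z)$, and let $\pi:E\to\mathcal M$ be the circle bundle with Euler class $c$. Then $E$ is simply connected and $\pi_2(E)\cong\mathbb Z^{b_2-1}$. Since $\pi_4(E)\to\pi_4(\mathcal M)$ is injective, $E$ inherits (5). Lemma 4.4 gives $E\cong\mathrm S^2\times\mathrm S^3$, so $b_2=2$ and $\pi^*w_2(\mathcal M)=w_2(E)=0$.

By the Gysin sequence, $w_2(\mathcal M)$ is either zero or the reduction of $c$. This holds for both members of the basis, so $w_2(\mathcal M)=0$. The intersection form is then even, unimodular and of rank two, hence hyperbolic. By [19], $\mathcal M$ is homeomorphic to $\mathrm S^2\times\mathrm S^2$. ∎

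The list is strictly shorter than the list of elliptic manifolds of Paternain and Petean [20], which also contains $\mathbb{CP}^2\#\mathbb{CP}^2$ and the non-trivial $\mathrm S^2$- and $\mathrm S^3$-bundles over $\mathrm S^2$. The obstruction also occurs for simple mechanisms. The shape space of a closed chain of five equal links with ball joints is $\mathbb{CP}^2\#4\overline{\mathbb{CP}}{}^2$ [21]. No observer on this space has a complete error, however many states it uses.

For compact errors in the lowest dimensions, the fundamental group can be arbitrary.

**Proposition 4.6.** *A closed connected manifold of dimension at most three has a compact error if and only if a compact Lie group acts transitively on it.*

*Proof.* Only necessity requires proof, and only in dimensions two and three. The fibre $\mathcal F$ has finitely many components, so $\Phi_{0*}\pi_1(\mathcal G)$ has finite index in $\pi_1(\mathcal M)$. By (1) this subgroup is central. Schur's theorem then shows that $\pi_1(\mathcal M)$ has finite commutator subgroup, so it is abelian if it is torsion free. Among surfaces this leaves $\mathrm S^2$, $\mathbb{RP}^2$ and the torus.

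By geometrisation, a closed three-manifold with virtually abelian fundamental group is flat, modelled on $\mathrm S^2\times\mathbb R$, or spherical [22, 23]. In the flat case $\pi_1$ is torsion free, so $\mathcal M$ is a torus. There are four manifolds of the second kind. One is $\mathbb{RP}^3\#\mathbb{RP}^3$, whose fundamental group is infinite with trivial centre. The other three are $\mathrm S^2\times\mathrm S^1$, $\mathbb{RP}^2\times\mathrm S^1$ and $(\mathrm S^2\times\mathrm S^1)/\pm1$, on which $\mathbf{SO}(3)\times\mathrm S^1$ acts transitively.

Finally, let $\mathcal M=\mathrm S^3/\Pi$ with $\Pi\subset\mathbf{SO}(4)$. We may exclude the Lie groups $\mathrm S^3$ and $\mathbb{RP}^3$. The inclusion $\operatorname{Isom}(\mathcal M)\to\operatorname{Diff}(\mathcal M)$ is then a homotopy equivalence [24]. Since $\Phi_0$ factors through $\operatorname{Diff}(\mathcal M)$, Lemma 4.1 gives $\pi_3(\operatorname{Isom}(\mathcal M))\ne0$. The Lie algebra $\mathfrak{so}(4)^\Pi=\mathfrak{su}(2)^\Pi\oplus\mathfrak{su}(2)^\Pi$ of the isometry group is therefore non-abelian. Proper subalgebras of $\mathfrak{su}(2)$ are abelian, so $\Pi$ centralises one of the two factors. That factor acts transitively on $\mathcal M$. ∎

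**Remark 4.7.** Compactness of the error and simple connectivity cannot both be dropped. Let $\mathcal M$ have non-positive curvature, so that $\exp:\mathrm T_{\xi^\circ}\mathcal M\to\mathcal M$ is a covering. Take a kinematic model $f$ with velocity output $g$, so that $f(\xi,g(\eta_\xi))=\eta_\xi$ [1, Th. 3.11]. For $z\in\mathrm T_{\xi^\circ}\mathcal M$, let $\chi_z$ be the time-one flow of $f$ with input $g(\frac{\mathrm d}{\mathrm dt}\exp tz)$. Then $\chi_z(\xi^\circ)=\exp z$. With $\psi_s$ as in §3.2, the family $\psi_s\circ\chi_z$ is submersive and has $\Phi_0(s,z)=\psi_s(\exp z)$. The map $(s,z)\mapsto(s,\Phi_0(s,z))$ is a covering of $B\times\mathcal M$, and $B$ is contractible, so the error is complete. Thus a surface of genus two has a complete error but no compact error.

## 5 Errors Without Symmetry

This section shows that Theorem 4.5 does not extend to any higher dimension. The state spaces are sphere bundles over $\mathrm S^4$. We construct one family of diffeomorphisms that moves the base and two that move the fibres, and then compose them.

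Regard $\mathrm S^3$ as the group of unit quaternions. Let $P_k\to\mathrm S^4$ be the principal $\mathrm S^3$-bundle with clutching function $u\mapsto u^k$, and identify $\mathrm S^4$ with $\mathbb{HP}^1$ so that $P_1$ is the Hopf bundle. Define
$$N_k:=P_k\times_{\mathrm S^3}\mathrm S^2=P_k/\mathrm S^1,\qquad M_{m,k}:=(P_m\times_{\mathrm S^4}P_k)\times_{\mathrm S^3\times\mathrm S^3}\mathrm S^3,$$
where $(a,b)$ acts on $\mathrm S^3$ by $x\mapsto axb^{-1}$. These are closed simply connected manifolds of dimensions six and seven.

### 5.1 Lifting the motions of the base

Let $\mu:\mathbf{Sp}(2)\times\mathrm S^4\to\mathrm S^4$ be the transitive action on $\mathbb{HP}^1$, and let $\mathrm{pr}$ be the projection onto the second factor.

**Lemma 5.1.** *If $k\equiv0$ or $1\pmod{360}$, there is a smooth family $\tilde\mu_A$, $A\in\mathbf{Sp}(2)$, of principal bundle automorphisms of $P_k$ such that $\tilde\mu_A$ covers $\mu_A$.*

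*Proof.* Let $j:\mathrm S^4\to\mathbb{HP}^3$ be the inclusion. The action lifts to the Hopf bundle, so $\mu^*P_1\cong\mathrm{pr}^*P_1$. Hence $j\circ\mu$ and $j\circ\mathrm{pr}$ are homotopic as maps into the classifying space $\mathbb{HP}^\infty$. The domain $\mathbf{Sp}(2)\times\mathrm S^4\times[0,1]$ of the homotopy has dimension $15$, and the pair $(\mathbb{HP}^\infty,\mathbb{HP}^3)$ is $15$-connected. The homotopy can therefore be deformed into $\mathbb{HP}^3$, keeping its ends fixed.

Compose it with a map $\beta:\mathbb{HP}^3\to\mathbb{HP}^\infty$ of degree $k$, which exists by (P6). Since $\beta\circ j$ classifies $P_k$, we obtain $\mathrm{pr}^*P_k\cong\mu^*P_k$. Isomorphic smooth principal bundles are smoothly isomorphic. The composite
$$\mathbf{Sp}(2)\times P_k=\mathrm{pr}^*P_k\cong\mu^*P_k\to P_k$$
is the required family. ∎

No relation between $\tilde\mu_{AB}$ and $\tilde\mu_A\circ\tilde\mu_B$ is asserted. This is the freedom that an error has and a symmetry lacks.

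### 5.2 Moving the fibres

A *gauge transformation* is a principal bundle automorphism that covers the identity. The commutator obstruction in the next proof is standard in the study of gauge groups [25].

**Lemma 5.2.** *Let $12$ divide $k$, and let $D\subset\mathrm S^4$ be a closed round disc. There is a smooth family $\gamma_q$, $q\in\mathrm S^3$, of gauge transformations of $P_k$ such that, in a fixed trivialisation over $D$, each $\gamma_q$ is left multiplication by $q$.*

*Proof.* Let $D'$ be a slightly larger concentric disc and let $D''$ be the closure of its complement. Trivialise $P_k$ over both discs so that the transition function $c:\partial D'\to\mathrm S^3$ is based. It has degree $\pm k$. Define $\gamma_q$ over $D'$ as left multiplication by $q$. In the second trivialisation its value at $x\in\partial D''$ is $c(x)qc(x)^{-1}$.

The map
$$(q,x)\mapsto c(x)\,q\,c(x)^{-1}q^{-1}$$
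factors through $\mathrm S^3\wedge\partial D''=\mathrm S^6$. There it represents $\pm k$ times the class of the commutator map in $\pi_6(\mathrm S^3)\cong\mathbb Z/12$. It is thus null-homotopic, and extends over $\mathrm S^3\times D''$. Multiplying the extension on the right by $q$ extends $\gamma_q$ over $D''$, continuously in $q$.

The family obtained is a continuous section of a smooth fibre bundle over $\mathrm S^3\times\mathrm S^4$, and it is smooth near $\mathrm S^3\times D$. Approximate it by a smooth section that agrees with it on $\mathrm S^3\times D$. ∎

### 5.3 The examples

**Proposition 5.3.** *Let $k\equiv0\pmod{360}$ and $m\equiv0$ or $1\pmod{360}$. Then $N_k$ and $M_{m,k}$ have compact errors with observer state space $\mathcal G=\mathbf{Sp}(2)\times\mathrm S^3\times\mathrm S^3$.*

*Proof.* Let $\mathcal M$ be either manifold. Automorphisms of the principal bundles that cover the same map of $\mathrm S^4$ induce a diffeomorphism of $\mathcal M$. Lemma 5.1 therefore gives a smooth family $\tilde\mu_A$ of diffeomorphisms of $\mathcal M$ covering $\mu_A$.

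Cover $\mathrm S^4$ by two closed round discs $D_\pm$. Lemma 5.2, applied to $P_k$, gives two families $\gamma_q^\pm$ of diffeomorphisms of $\mathcal M$ that preserve each fibre. On every fibre over $D_\pm$, the family $\gamma^\pm$ is a transitive action of $\mathrm S^3$. It acts by rotations for $N_k$ and by $x\mapsto xq^{-1}$ for $M_{m,k}$. Put
$$\phi_{(A,q,q')}:=\tilde\mu_A\circ\gamma^+_q\circ\gamma^-_{q'} .$$

Fix a point $\zeta\in\mathcal M$ over $b\in\mathrm S^4$. The point $\phi_{(A,q,q')}(\zeta)$ lies over $\mu_A(b)$, so the derivatives in $A$ project onto the whole tangent space of $\mathrm S^4$. If $b\in D_+$, the dependence on $q$ is an orbit map of a transitive action on the fibre, followed by a diffeomorphism between fibres. The derivatives in $q$ then span the vertical tangent space. If $b\in D_-$, the same holds for $q'$. Hence $\phi$ is a submersive family, and Lemma 3.4 applies. ∎

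**Theorem 5.4.**

1. *For every $n\ge6$ there are infinitely many homotopy types of closed simply connected $n$-manifolds that have a compact error and are not homotopy equivalent to any closed homogeneous space.*
2. *The manifold $M_{361,360}$ is homeomorphic but not diffeomorphic to $\mathrm S^7$. It has a compact error and is not homogeneous.*

*Proof.* For part 1, let $k$ be a positive multiple of $360$. Take $N_k$ if $n=6$, take $M_{0,k}\cong P_k$ if $n=7$, and take $N_k\times\mathrm S^{n-6}$ if $n\ge8$. A product of submersive families is submersive, so all these manifolds have compact errors by Proposition 5.3. The boundary map $\pi_4(\mathrm S^4)\to\pi_3(\mathrm S^3)$ of $P_k$ is multiplication by $\pm k$, so $\pi_3(N_k)\cong\pi_3(P_k)\cong\mathbb Z/k$. In each case the torsion subgroup of $\pi_3$ is $\mathbb Z/k$.

It now suffices to show that only finitely many groups occur as $\pi_3$ of a closed simply connected homogeneous $n$-manifold. By Montgomery's theorem, such a manifold has a transitive action of a compact connected group $\mathbf K$, which may be taken semisimple [26]. We may also take $\mathbf K$ simply connected and acting with finite kernel. It preserves a Riemannian metric, so $\dim\mathbf K\le n(n+1)/2$, and there are finitely many possibilities for $\mathbf K$. The stabilizer $\mathbf H$ is connected and has $\pi_2(\mathbf H)=0$. Hence
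$$\pi_3(\mathbf K/\mathbf H)\cong\operatorname{coker}\big(\pi_3([\mathbf H,\mathbf H])\to\pi_3(\mathbf K)\big).$$
A compact Lie group has finitely many conjugacy classes of connected semisimple subgroups [27]. Only finitely many cokernels occur, which proves part 1.

For part 2, the clutching function of $M_{361,360}$ is $x\mapsto u^{h}xu^{j}$ with $h=361$ and $j=-360$. Milnor [28] proved that when $h+j=1$ the total space is homeomorphic to $\mathrm S^7$, and that it is not diffeomorphic to $\mathrm S^7$ if $(h-j)^2\not\equiv1\pmod7$. Here $h-j=721=7\cdot103$. The compact error is given by Proposition 5.3. A transitive Lie group action would restrict to a transitive action of a compact group, by Montgomery's theorem. By the Montgomery–Samelson–Borel classification, every such action on a sphere is equivalent to a linear one [26], and the manifold would be diffeomorphic to $\mathrm S^7$. ∎

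## 6 Conclusion

For closed simply connected state spaces, a complete global error forces rational ellipticity and a lower bound on the dimension of the observer. Up to dimension five it forces the state space to be homogeneous, with the qualification that in dimension four this is proved only up to homeomorphism. From dimension six onwards, the class of state spaces with a compact error is strictly larger than the class of homogeneous spaces of compact groups, and it contains an exotic sphere.

We have not classified the state spaces with a complete error in dimension six or more, and non-compact state spaces have not been considered. The errors of §5 are obtained by obstruction theory, so their use in an implementation would require explicit formulae for the homotopies in Lemmas 5.1 and 5.2.
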